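# Safe Actor-only Policy Search with Deterministic Update Times: $\sqrt T$ Regret in Tabular Ergodic MDPs from Reward and Cost Totals

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulation-based actor-only methods for safe reinforcement learning (RL) run a perturbed policy until a prescribed instant and then read off the accumulated reward and costs. We show that this feedback suffices to learn safely at the optimal rate in $T$. We consider finite ergodic average-reward constrained MDPs with tabular policies and any number of constraints. The learner is given a strictly feasible baseline and bounds on the mixing time and distribution mismatch. It never observes a state or an action. It changes its policy only at deterministic instants, whose gaps at time $n$ are $O(n^\sigma)$ for a fixed $\sigma<1/2$.

With high probability, every policy that our algorithm executes, including every perturbed one, satisfies all the constraints. Its regret against the globally optimal feasible policy is $\tilde{\mathcal O}(\sqrt T)$, and it returns a feasible $\epsilon$-optimal policy after $\tilde{\mathcal O}(\epsilon^{-2})$ transitions. The hidden factors are polynomials of large degree in the problem parameters. No linear independence of the constraint gradients is needed. A lower bound shows that neither the order $\sqrt T$ nor a polynomial dependence on the mismatch can be removed.

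## 1 Introduction

In safe RL, an agent maximizes a long-run reward while keeping several long-run costs below given thresholds (Altman, 1999). Actor-only methods based on simultaneous perturbation stochastic approximation (SPSA) (Spall, 1992) ask very little of the system. They install a policy, wait, and record how well it did.

The paper *Actor-only and Safe-Actor-only REINFORCE Algorithms with Deterministic Update Times*, cited below as [AO], proposes such a method, called SAOA. It aggregates data over windows fixed in advance and aims at a safe optimal policy with $\mathcal O(\epsilon^{-2})$ complexity. Its analysis concerns stationary points of a Lagrangian and counts parameter updates. It does not show that the simulated policies are feasible. This leaves the following question.

> Can a learner that sees only window totals reach the globally optimal feasible policy, at the optimal statistical rate, without ever executing an infeasible policy?

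The difficulty is geometric. When constraints are active, the feasible $\epsilon$-optimal policies can form a long curved sheet of thickness about $\epsilon$. A long straight perturbation leaves the sheet, so it is either unsafe or costly. A short one amplifies the noise in a finite difference. With several constraints, the sheet may have very different widths in different directions.

We answer the question positively for tabular ergodic problems by building perturbations that bend with the sheet. The contributions are as follows.

- Under Assumptions 1–4 below, with probability at least $1-\delta$, every executed policy is feasible and the values of the returned policies converge to the global optimum (Theorem 1).
- On the same event, the regret is $\tilde{\mathcal O}(\sqrt T)$ at all times and the sample complexity is $\tilde{\mathcal O}(\epsilon^{-2})$. Both bounds count every transition and are polynomial in the remaining parameters, including the number of constraints (Theorem 2).
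- Every learner with this feedback can be forced to incur regret $\tilde\Omega(\sqrt{\kappa T})$, where $\kappa$ bounds the distribution mismatch (Theorem 3).
- The main tool is a recursion that builds perturbations for one accuracy out of perturbations for a coarser accuracy. Coarse measurements are so much cheaper that the whole recursion costs only a polynomial factor more than a single fine measurement.

The algorithm uses the feedback model of [AO] but not its recursion. Our results do not cover general linear function approximation.

## 2 Related Work

**Actor-only methods for regular MDPs:** SPSA with growing deterministic windows appears in (Bhatnagar et al., 2001). The closest regret result is that of Zhuo et al. (2026), who study unconstrained episodic MDPs in which only the episode total is seen. They obtain $\tilde{\mathcal O}(\sqrt T)$ regret with a factor exponential in the horizon, and show that such a factor is necessary. Theorem 3 adapts the combination-lock argument to our setting.

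**Methods for constrained MDPs:** When trajectories are observed, $\tilde{\mathcal O}(\sqrt T)$ regret is attainable with no violation in episodic problems (Liu et al., 2021), and with bounded cumulative violation in ergodic ones (Chen et al., 2022). These methods rely on state-action statistics.

Log-barrier methods keep their iterates feasible. They have $\tilde{\mathcal O}(\epsilon^{-6})$ guarantees for convex problems with noisy function values (Usmanova et al., 2024) and for policy gradient (Ni & Kamgarpour, 2025). Chen et al. (2026) give a zeroth-order version for human feedback, which keeps perturbed policies feasible by shrinking the perturbation with the barrier parameter. Montenegro et al. (2024) prove global convergence of a parameter-based primal-dual method without feasibility during learning.

**Borrowed ideas:** We use convexity in the occupancy measure (Altman, 1999; Zhang et al., 2020) and the log barrier for softmax policies (Agarwal et al., 2021). Exploring in the local norm of a barrier comes from Abernethy et al. (2008). Polling and local interpolation models come from derivative-free optimization (Conn et al., 2009). Here the occupancy coordinates are never observed, so the learner must find the policies that realize the desired exploration directions, and must do so safely.

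## 3 Background

**Regular RL:** The MDP has $S$ states and $A\ge2$ actions. Each transition produces a reward and $N\geq1$ costs, all in $[0,1]$. Their joint law with the next state depends only on the current pair $(s,a)$, and their means are $r(s,a)$ and $g_q(s,a)$. Let $\Pi$ be the polytope of stationary policies, and let $|\cdot|$ be the Euclidean norm. For $\pi\in\Pi$, let $P_\pi$ be the transition matrix and $d_\pi$ its stationary distribution. Set
$$\mu_\pi(s,a)=d_\pi(s)\pi(a|s),\qquad J(\pi)=\langle\mu_\pi,r\rangle .$$

We use tabular softmax policies $\pi^\theta(a|s)\propto e^{\theta(s,a)}$, with $\theta(s,a_0)=0$ for a fixed action $a_0$. Thus $\theta\in\mathbb R^d$ with $d=S(A-1)$. We write $J(\theta)$ for $J(\pi^\theta)$, and likewise for other quantities.

**Constrained RL:** A policy is *feasible* if $G_q(\pi):=\langle\mu_\pi,g_q\rangle\le\nu_q$ for all $q$, where $\nu_q\in[0,1]$. It has *slack* $\gamma$ if $G_q(\pi)\le\nu_q-\gamma$ for all $q$. Let $\pi^*$ maximize $J$ over feasible policies, and put $J^*=J(\pi^*)$. In an ergodic MDP, the vectors $\mu_\pi$ are exactly the nonnegative points of the affine space
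$$\mathcal M=\Big\{\mu:\ \sum_{s,a}\mu(s,a)=1,\quad \sum_a\mu(s',a)=\sum_{s,a}\mu(s,a)P(s'|s,a)\ \ \forall s'\Big\}.$$

**Feedback:** Instants $0=n_0<n_1<\cdots$ are fixed in advance. The learner installs one policy for each window $[n_m,n_{m+1})$ of a single trajectory. At the end of the window it sees only the total reward and the $N$ total costs. If $\pi_n$ is the policy in force at time $n$, the regret is
$$R(T)=\sum_{n<T}\big(J^*-J(\pi_n)\big).$$
Safety means that every $\pi_n$ is feasible. In that case every term of $R(T)$ is nonnegative.

## 4 Proposed Algorithm

### 4.1 Assumptions and Constants

**Assumption 1.** *Every $\pi\in\Pi$ induces an irreducible aperiodic chain, and $\max_s d_{TV}(P_\pi^\tau(s,\cdot),d_\pi)\le1/4$.*

**Assumption 2.** *A baseline policy $\pi^b$ has slack $\xi\in(0,1]$.*

**Assumption 3.** *$\max\{d_{\pi^*}(s),d_{\pi^b}(s)\}\le\kappa\, d_\pi(s)$ for all $s$ and all $\pi\in\Pi$.*

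**Assumption 4.** *$n_{m+1}-n_m\le W(1+n_m)^\sigma$ for a fixed $\sigma\in[0,1/2)$.*

The learner knows $\pi^b$, the thresholds and the constants in these assumptions. By compactness of $\Pi$, finite $\tau$ and $\kappa$ exist whenever all policies are ergodic. Assumption 4 covers the schedules that [AO] generates from square-summable power-law step sizes, including those in its experiments.

Given an accuracy $\epsilon$ and a confidence level $\delta$ in $(0,1)$, let
$$K=\big\lceil\max\{K_0,S,A,N,\tau,\kappa,\xi^{-1},W,\log\epsilon^{-1},\log\delta^{-1}\}\big\rceil .$$
We use six constants, each a power of $K$:
$$K\ll\beta\ll\varrho^{-1}\ll\eta^{-1}\ll\zeta^{-1}\ll M\ll h^{-1}.\tag{1}$$
The exponents are fixed from left to right, each sufficiently large in terms of $\sigma$ and the earlier exponents. The number $K_0=K_0(\sigma)$ is fixed last. An inequality holds "by (1)" when it compares one of these constants with a fixed polynomial in earlier ones. We write $\mathrm{poly}$ for a quantity bounded by $K^{C}$, where $C$ depends only on $\sigma$.

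Put
$$\gamma=\frac{\varrho\xi}{4\beta},\qquad \lambda_\ell=\frac\beta\eta M^{-\ell}\quad(\ell\ge0).$$
Let $k_0$ be the first index with $\lambda_{k_0}\le h^2$, and let $\omega=\lambda_{k_0}$. Let $k_1$ be the first index with $\lambda_{k_1}\le\epsilon\omega h$. Then $k_1<K^2$ and $M^{k_1}\le\mathrm{poly}/\epsilon$. The learner estimates the vector
$$\Phi=(\omega J,G_1,\dots,G_N).$$

### 4.2 Safe Measurements

The algorithm runs in phases $k=k_0,\dots,k_1$. It maintains a parameter $\bar\theta$, which may be slightly infeasible, and a nearby *anchor* policy $\tilde\pi$ with slack $\gamma$. Only the procedure Run interacts with the system.

**Run$(\pi,\alpha)$.** If this is the $i$-th run overall, keep $\pi$ for the fewest whole windows that contain at least
$$\beta^2\alpha^{-2}\log\big(2(N+1)i(i+1)/\delta\big)$$
transitions. Return the empirical estimate of $\Phi(\pi)$.

**Anchor.** Let $\tilde\pi^{s,a}$ be $\tilde\pi$ modified to play $a$ at $s$ with probability $\eta$, and to follow $\tilde\pi$ otherwise. Run $\tilde\pi$ and each $\tilde\pi^{s,a}$ with accuracy $\eta^2$, obtaining estimates $\hat G_q$. Form the affine functions
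$$L_q(\pi)=\hat G_q(\tilde\pi)+\sum_{s,a}(\pi-\tilde\pi)(a|s)\,\frac{\hat G_q(\tilde\pi^{s,a})-\hat G_q(\tilde\pi)}{\eta}.$$
Replace $\tilde\pi$ by a minimizer of $\max_q(L_q(\pi)-\nu_q)$ over $\{\pi\in\Pi:|\pi-\pi^{\bar\theta}|\le\varrho\}$.

**Probe$(z,j)$**, for a level $j\le k$. Put
$$b_j=2M^2\lambda_k+\beta h\lambda_j,\qquad\vartheta=2b_j/\gamma,\qquad\alpha_j=\zeta^2h\lambda_{j+1},$$
and write $\pi_{[c]}=(1-c)\pi^z+c\tilde\pi$. Return
$$2\,\mathrm{Run}(\pi_{[\vartheta]},\alpha_j/6)-\mathrm{Run}(\pi_{[2\vartheta]},\alpha_j/6).$$
Thus $\Phi(z)$ is extrapolated from two policies that have been pulled toward the anchor.

### 4.3 Curved Perturbations

Let $\hat u_q\ge0$ be the current estimate of $(\nu_q-G_q(\bar\theta))_+$, and put $\hat u_0=0$. The level-$\ell$ norm on $\mathbb R^{N+1}$ is
$$|y|_\ell^2=\sum_{q=0}^N\frac{y_q^2}{(\lambda_\ell+\hat u_q)^2}.$$
It is nondecreasing in $\ell$, and $|y|_\ell\le|y|/\lambda_\ell$.

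Frame finds a spanning set of perturbations of size $O(t)$ that change $\Phi$ by $O(h)$ in this norm. Correct finds a parameter near $z$ whose value of $\Phi$ is close to a target $y$.

---
**Algorithm 1** Recursive construction of perturbations

---

**Model$_\ell(x,t)$**

1. Obtain $x_1^\pm,\dots,x_d^\pm$ from Frame$_\ell(x,t)$.
2. Set $\hat y=\mathrm{Probe}(x,\ell)$ and $\hat y_j=\mathrm{Probe}(x_j^+,\ell)$ for each $j$.
3. Return $\hat y$, the matrix $U$ with columns $x_j^+-x$, and the matrix $Y$ with columns $\hat y_j-\hat y$.

**Correct$_\ell(z,t,y)$**

1. If $\ell=0$, return $z$. Otherwise set $z_0=z$ and $t_i=2^{-i}t$.
2. For $i=0,\dots,K^2-1$:
   - set $x=\mathrm{Correct}_{\ell-1}(z_i,t_i,y)$ and $(\hat y,U,Y)=\mathrm{Model}_{\ell-1}(x,t_i)$;
   - choose $w$ to minimize $|\hat y+Yw-y|_\ell$ subject to $|w|\le10$ and $|x+Uw-z_i|\le\frac32t_i$;
   - set $z_{i+1}=x+Uw$.
3. Return $z_{K^2}$.

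**Frame$_\ell(x,t)$**

1. If $\ell=0$, return $x_j^\pm=x\pm te_j$, where $e_j$ are the coordinate vectors.
2. Set $(\hat y,U,Y)=\mathrm{Model}_{\ell-1}(x,t)$.
3. Choose $w_1,\dots,w_d$ orthonormal for the form $Q(w)=|Uw|^2/t^2+|Yw|_\ell^2/h^2$.
4. Return $x_j^\pm=\mathrm{Correct}_\ell(x\pm Uw_j,\ \eta t,\ \hat y\pm Yw_j)$ for each $j$.

---

### 4.4 The Actor

Define
$$\varphi_\lambda(u)=\log\frac2{\lambda+u_+}+\frac{(-u)_+}\lambda$$
and the potential
$$\mathcal P_\lambda(\theta)=\frac{\omega(J^*-J(\theta))}\lambda+\sum_{q=1}^N\varphi_\lambda(\nu_q-G_q(\theta))-\sum_{s,a}\log\pi^\theta(a|s).\tag{2}$$
Differences of $\mathcal P_\lambda$ do not involve $J^*$, so they can be estimated from probes.

---
**Algorithm 2** Safe actor-only search with accuracy $\epsilon$

---

1. Choose $\bar\theta$ so that $\pi^{\bar\theta}=(1-\eta)\pi^b+\eta\cdot\text{uniform}$. Set $\tilde\pi=\pi^{\bar\theta}$.
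2. For $k=k_0,\dots,k_1$, repeat the following iteration until the phase ends.
   - Call Anchor.
   - Call Probe$(\bar\theta,k)$, and set $\hat u_q=(\nu_q-\hat G_q(\bar\theta))_+$.
   - Call Frame$_k(\bar\theta,h)$, and probe its $2d$ outputs at level $k$.
   - If some output has an estimated decrease of $\mathcal P_{\lambda_k}$ of at least $2\eta h$, move $\bar\theta$ there. Otherwise end the phase.
3. Return the policy $\pi_{[\vartheta]}$ used by the last call of Probe$(\bar\theta,k_1)$.

---

The *learner* calls Algorithm 2 with $\epsilon=2^{-1},2^{-2},\dots$ in turn. If a step is ever undefined, it plays $\pi^b$ from then on. Its computations consist of linear algebra and convex programs of polynomial size.

## 5 Convergence Analysis

Assumptions 1–4 are in force throughout. The proofs are in Appendix A.1.

**Lemma 1.**

*(a) On $\Pi$, both $\Phi$ and its derivative are $\beta$-Lipschitz. The map $\theta\mapsto\pi^\theta$ is $1$-Lipschitz.*

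*(b) With probability at least $1-\delta$, every call of Run$(\pi,\alpha)$ has error at most $\alpha$. Denote this event by $\mathcal E$.*

*(c) For each $x\in\mathbb R^d$ there is an injective map $c_x:\mathbb R^d\to\mathbb R^d$ such that, with $B_x=D_\theta\Phi(x)$,*
$$\Phi(z)=\Phi(x)+B_xc_x(z)\quad\text{for all }z.\tag{3}$$
*If $|z-x|\le1/\beta$, then $|c_x(z)-(z-x)|\le\beta|z-x|^2$. Every $v$ with $|v|\le1/\beta$ equals $c_x(z)$ for some $z$ with $|z-x-v|\le\beta|v|^2$.*

Identity (3) is exact. All curvature lies in the change of variables $c_x$, which is common to the reward and the costs. This is why no lower bound on the singular values of $B_x$ will be needed.

Define the penalized gap
$$\Gamma(\theta)=\omega(J^*-J(\theta))+\sum_q(G_q(\theta)-\nu_q)_+ .$$
An iteration in phase $k$ is *regular* if, at its start, $\Gamma(\bar\theta)\le M^2\lambda_k$, the anchor has slack $\gamma$, and $|\tilde\pi-\pi^{\bar\theta}|\le2\varrho$. A point $z$ is *$j$-admissible* if $z=\bar\theta$, or if
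$$|z-\bar\theta|\le4h\qquad\text{and}\qquad|\Phi(z)-\Phi(\bar\theta)|_j\le10K^2h.$$

**Lemma 2.** *On $\mathcal E$, the following hold in a regular iteration.*

*(a) Anchor executes only feasible policies. The new anchor has slack $\gamma$ and lies within $\varrho$ of $\pi^{\bar\theta}$.*

*(b) If $z$ is $j$-admissible, Probe$(z,j)$ has error at most $\alpha_j$. Both policies that it executes are feasible and satisfy $J^*-J\le\lambda_j/(\omega h)$.*

Next, define
$$\|v\|_{x,t,\ell}^2=\frac{|v|^2}{t^2}+\frac{|B_xv|_\ell^2}{h^2}.$$
Points $x_1,\dots,x_d$ form an *$(x,t,\ell)$-frame* if the matrix $V$ with columns $c_x(x_j)$ satisfies
$$\tfrac12|w|\le\|Vw\|_{x,t,\ell}\le2|w|\quad\text{for all }w.$$

**Lemma 3.** *Let $0<t\le h$ and $\ell\le k$. Suppose that every level-$j$ probe has error at most $\alpha_j$.*

*(a) Suppose $a:=\min_{|z^*-z|\le t}|\Phi(z^*)-y|_\ell\le(1-(\ell+1)\eta)h$. Then Correct$_\ell(z,t,y)$ returns $z'$ with $|z'-z|\le3t$ and $|\Phi(z')-y|_\ell\le a+\eta h$.*

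*(b) The outputs $x_j^+$ of Frame$_\ell(x,t)$ form an $(x,t,\ell)$-frame, and $\|c_x(x_j^+)+c_x(x_j^-)\|_{x,t,\ell}\le12\eta$.*

*(c) Let $p$ be a point probed at level $j$, at any depth of the recursion. During the call in (a),*
$$|p-z|\le7t,\qquad|\Phi(p)-y|_j\le(10\ell-3)h.$$
*During the call in (b),*
$$|p-x|\le4t,\qquad|\Phi(p)-\Phi(x)|_j\le10\ell h.$$
*These bounds use only the accuracy of probes made before $p$.*

**Lemma 4.** *On $\mathcal E$, every probe of a regular iteration is admissible at its level. The iteration either lowers $\mathcal P_{\lambda_k}(\bar\theta)$ by at least $\eta h$, moving $\bar\theta$ by at most $4h$, or ends the phase with $\Gamma(\bar\theta)<\beta\lambda_k$.*

**Theorem 1.** *Under Assumptions 1–4, with probability at least $1-\delta$, every policy that the learner ever executes is feasible. Moreover, the call with accuracy $\epsilon$ ends after $\mathrm{poly}$ iterations and returns a feasible policy with $J^*-J\le\epsilon$.*

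## 6 Finite Time Analysis

The proofs for this section are in Appendix A.2. The *nominal* length of a run is its length before rounding up to whole windows.

**Lemma 5.** *On $\mathcal E$, an iteration in phase $k$ makes at most $\mathrm{poly}\cdot\beta^k$ runs. Their total nominal length is at most $\mathrm{poly}/\l_k^2$, where $\l_k:=\lambda_k$. The regret over those transitions is at most $\mathrm{poly}/\lambda_k$.*

**Theorem 2.** *Suppose Assumptions 1–4 hold, and let $D=S+A+N+\tau+\kappa+\xi^{-1}+W$. There is a constant $C$, depending only on $\sigma$, such that the following hold together with probability at least $1-\delta$.*

1. *Every executed policy is feasible.*
2. *For all $T\ge2$,*
$$R(T)\le\big(D+\log(T/\delta)\big)^C\sqrt T .$$
3. *For all $\epsilon\in(0,1)$, a feasible $\epsilon$-optimal policy is returned within*
$$\big(D+\log(1/(\epsilon\delta))\big)^C\epsilon^{-2}$$
*transitions.*

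**Proof sketch of Theorem 2:** Up to polynomial factors, a level-$j$ probe lasts $\lambda_j^{-2}$ transitions and loses $\lambda_j$ per transition. Passing to the next coarser level multiplies the number of probes by at most $\beta$ and divides the regret bound for each by $M$. Since $M\gg\beta$, the finest level dominates.

**Theorem 3.** *There is an absolute $c>0$ with the following property. Let $H$ be a sufficiently large integer, let $T\ge2^H$, and put*
$$S=2(H+1),\qquad A=2,\qquad N=\xi=1,\qquad\tau=2H,\qquad\kappa=S2^H.$$
*For every learner with the feedback of Section 3, even with windows of length one, some MDP satisfies Assumptions 1–3 with these parameters and has*
$$\mathbb P\big(R(T)\ge c\sqrt{\kappa T}/S^2\big)\ge\tfrac12 .$$

**Remark 1.** *Comparative analysis:* Table 1 lists the closest guarantees. Their settings differ, and several allow policy classes that we do not. To our knowledge, no earlier method combines feasibility of every executed policy with either rate in Theorem 2 under this feedback. In Theorem 3, both $S$ and $\tau$ are $O(\log\kappa)$, so the polynomial dependence on $\kappa$ is necessary. We do not claim that the degree of our polynomial is optimal.

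Table 1: Guarantees of related methods.

| Method | Feedback | Safety | Guarantee |
|---|---|---|---|
| SAOA [AO] | rewards and costs | not shown during learning | stationarity of a Lagrangian |
| Usmanova et al. (2024) | noisy values | all queries feasible | $\tilde{\mathcal O}(\epsilon^{-6})$, convex problems |
| Ni & Kamgarpour (2025) | trajectories | all policies feasible | $\tilde{\mathcal O}(\epsilon^{-6})$, discounted |
| Chen et al. (2022) | trajectories | bounded total violation | $\tilde{\mathcal O}(\sqrt T)$, ergodic |
| Zhuo et al. (2026) | episode totals | no constraints | $\tilde{\mathcal O}(\sqrt T)$, exponential in horizon |
| **This paper** | window totals | all policies feasible | $\tilde{\mathcal O}(\sqrt T)$ and $\tilde{\mathcal O}(\epsilon^{-2})$, tabular ergodic |

## 7 Conclusions

In a tabular ergodic constrained MDP with a strictly feasible baseline, totals read at deterministic instants suffice for safe learning with the optimal exponents in $T$ and $\epsilon$. The remaining cost is polynomial in the problem parameters, and a polynomial factor in the distribution mismatch is unavoidable. The constants of our construction are large, and we report no experiments. It remains open to find the best polynomial, and to obtain such a guarantee for low-dimensional feature classes, where (3) can fail.

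# A Appendix

## A.1 Convergence Analysis

**Proof of Lemma 1:**

(a) By Assumption 1, the matrix
$$Z_\pi=(I-P_\pi+\mathbf 1d_\pi)^{-1}=I+\sum_{n\ge1}(P_\pi^n-\mathbf 1d_\pi)$$
has maximum absolute row sum $O(\tau)$. Along a segment in $\Pi$, we have $\dot d=d\dot PZ$ (Schweitzer, 1968) and $\dot Z=Z(\dot P-\mathbf 1\dot d)Z$. Hence the first two derivatives of $d_\pi$, and therefore of $\Phi$, are bounded by a fixed polynomial in $S,A,N,\tau$. The bound does not depend on $\omega\le1$. The softmax Jacobian has operator norm at most one.

(b) Let $f_n$ be the reward or one of the costs at time $n$. Let $f_\pi(s)$ be its mean at state $s$, let $\bar f=d_\pi f_\pi$, and put $F=Z_\pi f_\pi$. Then $F-P_\pi F=f_\pi-\bar f$. The variables
$$f_n-\bar f+F(s_{n+1})-F(s_n)$$
are therefore martingale differences of size $O(\tau)$. Their sum differs from $\sum(f_n-\bar f)$ by $O(\tau)$.

The length of a run is determined when it starts. By the Azuma–Hoeffding inequality and a union bound over coordinates, the $i$-th run fails with conditional probability at most $\delta/(i(i+1))$. Summing over $i$ proves (b).

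(c) The Markov chain tree theorem (Anantharam & Tsoucas, 1989) states that $d_\pi(s)$ is proportional to the sum, over spanning trees directed toward $s$, of the product of the $S-1$ transition probabilities in the tree. Changing $\theta$ by $u$ multiplies each action probability, and hence each transition probability, by a factor in $[e^{-2|u|},e^{2|u|}]$. As in O'Cinneide (1993), this gives
$$\big|\log\mu_z(s,a)-\log\mu_x(s,a)\big|\le4S|z-x|.\tag{4}$$

The map $\theta\mapsto\mu_\theta$ is a diffeomorphism onto the positive part of $\mathcal M$, with inverse $\theta(s,a)=\log\mu(s,a)-\log\mu(s,a_0)$. The derivative of the inverse at $\mu_x$ is
$$(E_x\Delta)(s,a)=\frac{\Delta(s,a)}{\mu_x(s,a)}-\frac{\Delta(s,a_0)}{\mu_x(s,a_0)}.$$
Define $c_x(z)=E_x(\mu_z-\mu_x)$. Then $\mu_z-\mu_x=D\mu(x)\,c_x(z)$. This gives injectivity. It also gives (3), because $\Phi$ is linear in $\mu$.

Let $\rho=\log(\mu_z/\mu_x)$, entrywise. The $(s,a)$ coordinates of $z-x$ and of $c_x(z)$ are, respectively,
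$$\rho(s,a)-\rho(s,a_0)\qquad\text{and}\qquad e^{\rho(s,a)}-e^{\rho(s,a_0)}.$$
The first estimate follows from (4) and $|e^\rho-1-\rho|\le\rho^2$ for $|\rho|\le1$.

Finally, given $|v|\le1/\beta$, put $\Delta=D\mu(x)v$. By (4), $|\Delta/\mu_x|\le4S|v|\le1/2$ entrywise. Thus $\mu_x+\Delta=\mu_z$ for some $z$, and $c_x(z)=v$. The second estimate follows from $|\log(1+u)-u|\le u^2$ for $|u|\le1/2$. $\square$

**Proof of Lemma 2:**

Let $v(\theta)=\max_q(G_q(\theta)-\nu_q)_+$. Mixing $\mu_\theta$ with $\mu_{\pi^b}$, with weight $v/(v+\xi)$ on the baseline, gives a feasible occupancy. Since $\omega/\xi\le1/4$, we obtain
$$\omega(J^*-J(\theta))\ge-v(\theta)/4,\qquad v(\theta)\le2\Gamma(\theta).\tag{5}$$
In a regular iteration, $v(\bar\theta)\le2M^2\lambda_k\le2M^2h^2\le\gamma$.

(a) Each $\tilde\pi^{s,a}$ lies within $2\eta$ of $\tilde\pi$. It is feasible because $2\beta\eta\le\gamma$.

Each difference quotient estimates its directional derivative with error at most $2\beta\eta$. Writing $\delta_a$ for a point mass, we have
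$$(\pi-\tilde\pi)(\cdot|s)=\sum_a(\pi-\tilde\pi)(a|s)\big(\delta_a-\tilde\pi(\cdot|s)\big).$$
Hence, within distance $3\varrho$ of $\tilde\pi$,
$$|L_q-G_q|\le5\beta\varrho^2+4S\beta\eta+\eta^2\le\gamma$$
by (1). This region contains the set over which Anchor minimizes.

Mix $\mu_{\bar\theta}$ with $\mu_{\pi^b}$, with weight $c=\varrho/\beta$ on the baseline. By Assumption 3, the resulting policy gives weight at most $2c\kappa$ to $\pi^b$ at each state. It therefore lies within $\varrho$ of $\pi^{\bar\theta}$. Its slack is at least $c\xi-v(\bar\theta)\ge3\gamma$. The chosen minimizer consequently has slack at least $2\gamma$ in the model, and true slack at least $\gamma$.

(b) We first show that
$$v(z)\le b_j,\qquad\omega(J^*-J(z))\le b_j.\tag{6}$$
For $z=\bar\theta$ this follows from regularity and (5). The remainder of the proof, applied to the initial probe of $\bar\theta$, then gives
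$$|\hat u_q-(u_q)_+|\le\lambda_k/2,\qquad u_q:=\nu_q-G_q(\bar\theta).\tag{7}$$
For any other admissible $z$,
$$G_q(z)-\nu_q\le-u_q+10K^2h(\lambda_j+\hat u_q)\le(-u_q)_++20K^2h\lambda_j\le b_j .$$
Similarly, $\omega(J^*-J(z))\le M^2\lambda_k+10K^2h\lambda_j\le b_j$. This proves (6).

The new anchor is within $2\varrho$ of $\pi^z$. By Lemma 1(a), for $c\in[0,1]$,
$$G_q(\pi_{[c]})-\nu_q\le(1-c)b_j-c\gamma+2\beta\varrho^2c\le b_j-c\gamma/2 .$$
Also $2\vartheta\le1$ by (1). Both executed policies are therefore feasible. Their suboptimality is at most $(b_j+2\beta\vartheta)/\omega$. Since $b_j\le3M^2\lambda_j$, this is at most $\lambda_j/(\omega h)$ by (1).

The sampling error of the extrapolation is at most $\alpha_j/2$, and its Taylor error is at most $\beta\vartheta^2$. Using $\lambda_k\le\min(h^2,\lambda_j)$ and $\lambda_j\le\lambda_0$,
$$\beta\vartheta^2\le\frac{4\beta}{\gamma^2}\big(8M^4+2\beta^2\lambda_0\big)h^2\lambda_j\le\frac{\zeta^2h\lambda_j}{2M}=\frac{\alpha_j}2 ,$$
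again by (1). $\square$

**Proof of Lemma 3:**

*Step 1: What a frame provides.* Suppose that Model$_\ell(x,t)$ has obtained an $(x,t,\ell)$-frame with matrix $V$. Each column of $V$ has length at most $2t$. By Lemma 1(c), it differs from the corresponding column of $U$ by at most $4\beta t^2$.

By (3), the columns of $B_xV$ are exactly $\Phi(x_j^+)-\Phi(x)$. Each probe has error at most $\zeta^2h$ in $|\cdot|_{\ell+1}$. Therefore
$$|Uw-Vw|\le4\beta\sqrt d\,t^2|w|,\qquad|Yw-B_xVw|_{\ell+1}\le2\sqrt d\,\zeta^2h|w| .\tag{8}$$

For $|w|\le10$, define $x(w)$ by $c_x(x(w))=Vw$. This point exists by Lemma 1(c), and $|x(w)-x-Vw|\le400\beta t^2$. By (8), (1) and $t\le h$,
$$|x(w)-(x+Uw)|\le\zeta t,\qquad|\Phi(x(w))-(\hat y+Yw)|_{\ell+1}\le\zeta h.\tag{9}$$
Conversely,
$$|p-x|\le4t,\quad|\Phi(p)-\Phi(x)|_\ell\le2h\quad\Longrightarrow\quad p=x(w)\text{ for some }|w|\le10.\tag{10}$$
Indeed, these hypotheses give $\|c_x(p)\|_{x,t,\ell}\le5$, and the frame inequality then bounds $w=V^{-1}c_x(p)$.

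*Step 2: Level zero.* Since $\lambda_0=\beta/\eta$,
$$|\Phi(z)-\Phi(z^*)|_0\le\eta|z-z^*|,\qquad|B_xv|_0\le\eta|v|.$$
The first inequality gives (a). The second, together with $|c_x(x\pm te_j)\mp te_j|\le\beta t^2$, gives (b). No probes are made.

We now induct on $\ell$, treating Correct before Frame at each level.

*Step 3: Correct.* Let $a_i=\min_{|p-z_i|\le t_i}|\Phi(p)-y|_\ell$. We claim that
$$a_i\le a+2i\zeta h.$$
Suppose this holds for $i$, and let $p$ attain $a_i$. Since $2K^2\zeta\le\eta/2$, we have $a_i\le(1-\ell\eta)h$. The norms are nondecreasing in the level, so the hypothesis for Correct$_{\ell-1}(z_i,t_i,y)$ holds. Its output satisfies
$$|x-z_i|\le3t_i,\qquad|\Phi(x)-y|_{\ell-1}\le h.\tag{11}$$

By (10) at level $\ell-1$, we have $p=x(w^*)$ with $|w^*|\le10$. By (9), $w^*$ is allowed in the minimization and has objective value at most $a_i+\zeta h$.

Now apply (9) to the chosen minimizer $w$. The point $x(w)$ lies within $\zeta t_i\le t_{i+1}$ of $z_{i+1}$, and $|\Phi(x(w))-y|_\ell\le a_i+2\zeta h$. This proves the claim.

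The output $z'$ consequently satisfies
$$|\Phi(z')-y|_\ell\le a+\eta h/2+\beta2^{-K^2}t/\lambda_\ell\le a+\eta h.$$
The last step uses $1/\lambda_\ell\le\mathrm{poly}/\epsilon$, $\log\epsilon^{-1}\le K$ and $K\ge K_0$. The constraint in the minimization gives
$$|z_i-z|\le3t-3t_i.\tag{12}$$
This proves (a).

*Step 4: Frame.* Write $\|\cdot\|=\|\cdot\|_{x,t,\ell}$, and let $V$ belong to the frame obtained at level $\ell-1$. Monotonicity of the norms gives $\|Vw\|\ge|w|/2$. By (8),
$$\big|\sqrt{Q(w)}-\|Vw\|\big|\le\zeta\|Vw\|.\tag{13}$$
Thus $Q$ is positive definite and $|w_j|\le3$.

By (9), the point $x(\pm w_j)$ shows that the corresponding call of Correct$_\ell$ satisfies its hypothesis, with $a\le\zeta h$. Part (a) gives
$$|x_j^\pm-(x\pm Uw_j)|\le3\eta t,\qquad|\Phi(x_j^\pm)-\Phi(x(\pm w_j))|_\ell\le2\eta h.$$
The first inequality, (8) and Lemma 1(c) give $|c_x(x_j^\pm)\mp Vw_j|\le4\eta t$. By (3), the second inequality bounds the image of this same vector under $B_x$. Hence
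$$\|c_x(x_j^\pm)\mp Vw_j\|\le6\eta.$$
Together with (13), the $Q$-orthonormality of the $w_j$ and $6\eta\sqrt d\le1/4$, this proves (b).

*Step 5: Locations of the probes.* A point of an $(x,t,\ell-1)$-frame is within $3t$ of $x$, and its value of $\Phi$ is within $2h$ of $\Phi(x)$ in $|\cdot|_{\ell-1}$. Recall that $|\cdot|_j\le|\cdot|_\ell$ for $j\le\ell$.

Consider round $i$ of Correct$_\ell$. By induction and (11), every probe lies within $7t_i$ of $z_i$. By (12), it lies within $3t+4t_i\le7t$ of $z$. The distance of its value from $y$, in the norm of its own level, is at most
$$\max\{10(\ell-1)-3,\ 10(\ell-1)+1,\ 3\}\,h\le(10\ell-3)h.$$
The three terms account for the inner Correct, the inner Frame, and the probes made by Model itself.

In Frame$_\ell$, the call of Model$_{\ell-1}$ obeys the required bounds by induction and the first sentence of this step. Each call of Correct$_\ell$ is centered within $t$ of $x$ and has radius $\eta t$. Its target is within $2h$ of $\Phi(x)$. Its probes are therefore within $t+7\eta t\le4t$ of $x$, and their values are within $(10\ell-1)h$ of $\Phi(x)$.

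Each bound used only calls completed before the probe in question. This proves (c). $\square$

**Proof of Lemma 4:**

Apply Lemmas 2(b) and 3(c) alternately, in the order of execution. Every probe inside Frame$_k(\bar\theta,h)$ is then admissible and accurate.

Write $\lambda=\lambda_k$, $B=B_{\bar\theta}$ and $\|\cdot\|=\|\cdot\|_{\bar\theta,h,k}$. Each output $z$ of Frame has $\|c_{\bar\theta}(z)\|\le3$. It is therefore within $4h$ of $\bar\theta$ and is $k$-admissible. Since $\varphi_\lambda$ is $(1/\lambda)$-Lipschitz, each estimated difference of potentials has error at most $\eta h$.

An accepted move thus lowers the potential by at least $\eta h$. It remains to show that if $\Gamma(\bar\theta)\ge\beta\lambda$, then some output lowers it by at least $3\eta h$.

*A local expansion.* Let $g=\nabla\mathcal P_\lambda(\bar\theta)$. Note that $\varphi_\lambda'(u)=-1/(\lambda+u_+)$. By (7), the numbers $\lambda+\hat u_q$ and $\lambda+(u_q)_+$ agree within a factor of two. The last term of (2) has gradient and Hessian bounded by $O(SA)$. Hence
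$$|g\cdot v|\le\beta h\|v\|\quad\text{for all }v.\tag{14}$$

If $v=c_{\bar\theta}(z)$ and $\|v\|\le3$, then $\Phi$ changes by exactly $Bv$. The $q$-th slack changes by at most $6h(\lambda+(u_q)_+)$. On that range, $\varphi'_\lambda$ has Lipschitz constant at most $4/(\lambda+(u_q)_+)^2$. Using Lemma 1(c) for the last term of (2), we obtain
$$|\mathcal P_\lambda(z)-\mathcal P_\lambda(\bar\theta)-g\cdot v|\le9\beta^2h^2.\tag{15}$$

*A descent direction.* Take $v=E_{\bar\theta}(\mu_{\pi^*}-\mu_{\bar\theta})$, so that $Bv=\Phi(\pi^*)-\Phi(\bar\theta)$. The derivative of $\log\pi^\theta(a|s)$ in this direction is
$$\chi_{s,a}=\frac{\mu_{\pi^*}(s,a)}{\mu_{\bar\theta}(s,a)}-\frac{d_{\pi^*}(s)}{d_{\bar\theta}(s)}\ge-\kappa.$$
Since $v(s,a)=\chi_{s,a}-\chi_{s,a_0}$, we have $|v|\le A\|\chi\|_1$.

Let $u_q^*=\nu_q-G_q(\pi^*)\ge0$, and define
$$\psi_0=\frac{\omega(J^*-J(\bar\theta))}\lambda,\qquad\psi_q=\frac{u_q^*-u_q}{\lambda+(u_q)_+},\qquad\Psi=\psi_0+\sum_{q\ge1}(\psi_q)_+ .$$
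For $q\ge1$, we have $\psi_q\ge-1$ and $(\psi_q)_+\ge(-u_q)_+/\lambda$. Thus $\Psi\ge\Gamma(\bar\theta)/\lambda\ge\beta$. By (5), $\psi_0\ge-\frac14\sum_{q\geq1}(\psi_q)_+$, so $\|\psi\|_1\le2\Psi+N\le3\Psi$. It follows that
$$g\cdot v=-\sum_{q\ge0}\psi_q-\sum_{s,a}\chi_{s,a}\le-\Psi+N-\|\chi\|_1+2\kappa SA\le-\frac\Psi2-\|\chi\|_1,$$
whereas
$$h\|v\|\le A\|\chi\|_1+2\|\psi\|_1\le A\|\chi\|_1+6\Psi.$$
Therefore $v\ne0$ and $g\cdot v\le-h\|v\|/(12A)$.

*Polling finds a decrease.* The expansion of $v/\|v\|$ in the frame has a coefficient vector of length at most two. Some $j$ therefore satisfies
$$|g\cdot c_{\bar\theta}(x_j^+)|\ge\frac h{24A\sqrt d}.$$
By Lemma 3(b), (14) and (15), one of $x_j^\pm$ lowers the potential by at least
$$\frac h{24A\sqrt d}-12\beta\eta h-9\beta^2h^2\ge3\eta h.\qquad\square$$

**Proof of Theorem 1:**

Work on $\mathcal E$ and consider one call of Algorithm 2. For $\lambda\le1$, (2) and (5) give
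$$\mathcal P_\lambda\ge\Gamma/\lambda\ge0.\tag{16}$$
The initial policy has slack $\xi/2\ge\gamma$ and action probabilities at least $\eta/A$. Since $\omega=\lambda_{k_0}$, its potential is at most
$$1+N\log(4/\xi)+SA\log(A/\eta)\le\beta.$$

We show by induction that every iteration is regular. By Lemma 4, the potential does not increase within a phase, and phase $k$ ends with $\Gamma<\beta\lambda_k$. Passing to $\lambda_{k+1}$ raises the potential by at most $M\beta+N\log M\le2M\beta$. The potential is therefore always at most
$$\beta+2K^2M\beta\le M^2.$$
By (16), $\Gamma(\bar\theta)\le M^2\lambda_k$. The conditions on the anchor persist by Lemma 2(a), because $\bar\theta$ moves by at most $4h\le\varrho$.

Lemmas 2 and 4 now show that all executed policies are feasible. Each phase has at most $M^2/(\eta h)+1$ iterations. By Lemma 2(b), the returned policy is feasible and has suboptimality at most $\lambda_{k_1}/(\omega h)\le\epsilon$. $\square$

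## A.2 Finite Time Analysis

**Proof of Lemma 5:**

Expand Frame$_\ell$ or Correct$_\ell$ until only procedures of level $\ell-1$ remain. This produces at most $4dK^2+1\le\beta$ calls of Frame$_{\ell-1}$ or Correct$_{\ell-1}$. It also produces at most $(2dK^2+1)(d+1)\le\beta$ probes at level $\ell-1$. By induction, an iteration in phase $k$ makes at most $\beta^{k-j+1}$ probes at level $j\le k$. Anchor adds $SA+1$ runs. This proves the bound on the number of runs.

Together with Theorem 1, this shows that the run counter is at most $\mathrm{poly}/\epsilon$, even counting earlier calls. The logarithm in Run is therefore at most $\mathrm{poly}$.

A level-$j$ probe has nominal length at most $\mathrm{poly}/\lambda_j^2$. By Lemma 2(b), its nominal regret is at most $\mathrm{poly}/\lambda_j$. Anchor contributes $\mathrm{poly}$ to both quantities. Finally, for $p\in\{1,2\}$,
$$\sum_{j\le k}\beta^{k-j}\lambda_j^{-p}=\lambda_k^{-p}\sum_{j\le k}(\beta/M^p)^{k-j}\le2\lambda_k^{-p}.\qquad\square$$

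**Proof of Theorem 2:**

Work on $\mathcal E$. Statement 1 is part of Theorem 1.

Consider the first $i$ calls of Algorithm 2, and let $\mathrm{poly}$ refer to the value of $K$ in the last of them. By (1), $\beta\le M^{1-2\sigma}$, so $\beta^{k_1}\le\mathrm{poly}\cdot\epsilon^{-(1-2\sigma)}$ in each call. By Theorem 1 and Lemma 5, there is $F=\mathrm{poly}$ such that these calls have:

- at most $F2^{(1-2\sigma)i}$ runs;
- nominal length at most $F4^i$;
- nominal regret at most $F2^i$.

Let $T_i$ be the time at which call $i$ ends, and put $X=(1+T_i)/4^i$. Rounding adds at most $W(1+T_i)^\sigma$ transitions to each run, and hence at most $FW2^iX^\sigma$ in total. Thus
$$X\le1+F+FWX^\sigma.$$
Since $\sigma<1/2$, this gives $X\le\mathrm{poly}$. Each added transition contributes at most one to the regret. Consequently,
$$T_i\le\mathrm{poly}\cdot4^i,\qquad R(T_i)\le\mathrm{poly}\cdot2^i.$$

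Taking $i=\lceil\log_2\epsilon^{-1}\rceil$ proves statement 3.

Call $i$ contains a run with $\alpha\le2^{-i}$, so $T_i\ge4^i$. Set $T_0=0$. If $T_{i-1}<T\le T_i$, then $2^i\le2\sqrt T$. Feasibility makes $R$ nondecreasing, so
$$R(T)\le R(T_i)\le\mathrm{poly}\cdot\sqrt T.$$
In this call, $\log\epsilon^{-1}=O(\log T)$. Statement 2 follows. $\square$

**Proof of Theorem 3:**

*Construction.* The states are $(i,b)\in\{0,\dots,H\}\times\{0,1\}$, and the initial state is $(0,1)$. Fix a code $a^*\in\{0,1\}^H$. Each transition is one of the following.

- With probability $2^{-H}$, jump to a uniformly random state.
- With probability $1/H$, move to $(0,1)$.
- Otherwise, move from $(i,b)$ to $(i+1,b\cdot\mathbf 1\{a=a_i^*\})$ if $i<H$, and to $(0,1)$ if $i=H$.

The reward at $(H,b)$ is Bernoulli with mean $1/2+\Delta b$. All other rewards and all costs are zero, and $\nu_1=1$. Set
$$p=(H+1)2^{-H},\qquad\Delta=\frac1{20\sqrt{pT}}\le\frac14.$$

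The restarts give mixing time at most $2H$, and the uniform jumps give $d_\pi(s)\ge1/\kappa$. Assumptions 1–3 therefore hold. The first coordinate of the state is unaffected by actions, so $J(\pi)$ is a constant plus $\Delta\,d_\pi(H,1)$. The policy that follows the code has $d_\pi(H,1)\ge c_1/H$ for an absolute $c_1>0$.

*Choice of the code.* Let $\mathbb P_0$ be the law with the same transitions but with $\Delta$ replaced by zero. Under $\mathbb P_0$, the sequence of installed policies is independent of the code and of the randomness used to draw actions.

Being at $(H,1)$ requires either a uniform jump in the last $H$ transitions or $H$ consecutive correct actions starting from $(0,1)$. The first event has probability at most $H2^{-H}$. Given the installed policies, the probability of the second, averaged over codes, is at most $2^{-H}$. The same argument applies in stationarity.

Thus both
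$$X_1=\sum_{n<T}\mathbf 1\{s_n=(H,1)\},\qquad X_2=\sum_{n<T}d_{\pi_n}(H,1)$$
have $\mathbb P_0$-expectation at most $pT$, averaged over codes. Choose a code for which both expectations are at most $3pT$.

*Change of measure.* By the chain rule,
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P)\le4\Delta^2\,\mathbb E_0X_1\le0.03.$$
By Pinsker's inequality, the total variation distance is below $1/4$. Markov's inequality gives $\mathbb P_0(X_2>12pT)\le1/4$. Hence, with $\mathbb P$-probability at least $1/2$,
$$R(T)\ge\Delta T\Big(\frac{c_1}H-12p\Big)\ge\frac{c_1}{40H}\sqrt{\frac Tp}$$
for all sufficiently large $H$. Since $p=S^2/(2\kappa)$ and $H\le S$, the theorem follows. $\square$
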